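# On Sparse Projection Under Arbitrary Symmetries: Algorithms, Lower Bounds and a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projection of a vector onto the $s$-sparse points of a convex set in $\mathbb R^n$ that is invariant under a group $G$ of signed permutations. Beck and Hallak showed that if $G$ contains all permutations, then sorting reduces this nonconvex problem to at most $s+1$ convex ones. We determine, up to a polynomial, how many convex problems are needed for every $G$ and every $s\le n/2$. The answer depends only on the sizes of the classes of freely exchangeable coordinates. Sorting within these classes is polynomially optimal, and without such classes every algorithm needs a fixed power of the cost of exhaustive search, up to a factor of order $n$. The same lower bound holds for finding an $L$-stationary point. We also characterize the cost of approximate projection for unsigned groups, and prove computational hardness for explicitly given sets. The lower bounds rely on published consequences of the classification of finite simple groups.

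## 1 Introduction

### 1.1 Problem Formulation

A sparsity constraint turns projection onto a convex set into a choice among $\binom ns$ supports. Symmetry of the set can make this choice easy, and several optimality conditions and algorithms are built on that fact. Our objective is to determine which symmetries have this effect. The problem is

$$(P)\qquad \min\{\|y-x\|^2:\ y\in C_s\cap B\},$$

where $C_s$ is the set of vectors in $\mathbb R^n$ with at most $s$ nonzero entries. We make two assumptions throughout.

**[A]** $G$ is a group of $n\times n$ signed permutation matrices.

**[B]** $B$ is closed, convex and $G$-invariant, and it meets $C_s$.

For $1\le s<n$, the signed permutations are exactly the orthogonal maps that preserve $C_s$.

We measure the cost of (P) in convex subproblems. A *query* consists of a strongly convex function $\psi:\mathbb R^n\to\mathbb R$ and a closed convex set $M$. Its answer is the minimizer of $\psi$ over $B\cap M$, or the statement that this set is empty. Membership, separation and projection over a given support are special cases. Let $Q(G,s)$ be the least $q$ such that some randomized algorithm, making at most $q$ queries, solves every instance of (P) with probability at least $1/2$. The algorithm knows $G$, $s$ and $x$, and all other computation is free.

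The group partitions the coordinates into exchangeability classes (Definition 2.1), of sizes $n_1,\dots,n_c$. Put

$$N(G,s)=\#\Big\{k\in\mathbb Z^c:\ 0\le k_i\le n_i,\ \sum_i k_i\le s\Big\}.$$

Our main result, Theorem 7.1, states that for an absolute constant $\delta>0$, every $G$ and every $1\le s\le n/2$,

$$\frac{N(G,s)^\delta}{2n}-1\ \le\ Q(G,s)\ \le\ N(G,s)^2. \tag{1.1}$$

### 1.2 Literature Review

Sparse projections were first computed for individual sets, such as the simplex [14]. Beck and Hallak [3] traced these results to an order preservation property. They showed that $s+1$ supports suffice when $B$ is invariant under all permutations, and that one suffices when $B$ is also nonnegative or invariant under sign changes. From this they derived a hierarchy of optimality conditions.

Subsequent methods [4, 17, 18] work with the same symmetries. Eberhard and Roshchina [10] recast order preservation in terms of finite reflection groups. To treat other sets, the authors of [8] replace the exact projection by a two-step substitute. Neykov [20] points out that sorting fails for general convex bodies and suggests looking for other tractable classes. We know of no earlier result that gives the complexity of (P) for a general group.

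Several of our tools come from elsewhere. Selecting the best point of each orbit with a linear functional is a standard way to break symmetry in integer programming [11]; see [6, 13] for algorithms that exploit large groups there. Hiding a small change to an instance is the usual source of oracle lower bounds [19]. Fixing a few points to destroy symmetry, and tracking actions that induce an alternating group, are ideas we take from Babai [1, 2]. A classification in a similar spirit, for quantum query complexity, appears in [5].

Counting orbits of supports does not give (1.1), as Example 4.1 shows. The main new step is to construct many competing supports for an arbitrary group with many classes.

### 1.3 Paper Layout

Section 2 collects the group theory. Section 3 gives the sorting algorithm. Section 4 reduces the lower bound to counting *exposed* supports, and Sections 5 and 6 carry out this count for groups with few and with many classes. Section 7 states the classification and gives examples. Section 8 treats approximate projections and explicitly given sets.

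### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The support of $y$ is $I_1(y)$. As in [3], a *super support* of $y$ is a set of $s$ indices containing $I_1(y)$. The indicator vector of $S$ is $\mathbf 1_S$. A feasible $y$ is *$L$-stationary* for $f$ if it is a projection of $y-\nabla f(y)/L$ onto $C_s\cap B$.

Permutations act by $he_i=e_{h(i)}$, and $\bar G$ is the permutation group obtained from $G$ by ignoring signs. For a group $H$, we write $Hv$ for an orbit, $H_v$ for a point stabilizer, and $H_A$ and $H_{(A)}$ for setwise and pointwise stabilizers. The group induced on an invariant set $\Delta$ is $H^\Delta$. A *base* is a set with trivial pointwise stabilizer. The group $\mathrm{Alt}(\Delta)$ consists of the even permutations that fix every point outside $\Delta$. We say that $H$ is a *giant* on $\Delta$ if $H^\Delta$ is the alternating or symmetric group of $\Delta$.

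## 2 Mathematical Preliminaries

### 2.1 Exchangeability Classes

**Definition 2.1 (classes).** *The classes of $G$ are the maximal sets $K\subseteq[n]$ with $|K|\ge7$ and $\mathrm{Alt}(K)\le\bar G$, together with the remaining indices as singletons.*

The alternating groups of two such sets that intersect generate the alternating group of their union. Hence the classes form a partition, and $\bar G$ permutes them. The number 7 only serves to exclude small exceptional groups.

### 2.2 Primitive Groups

Let $P$ be a primitive permutation group of degree $m\ge7$ that is not a giant. We use the following known results.

- **(F1)** $P$ is not 6-transitive [9, Chapter 7].
- **(F2)** $|P|\le4^m$ [21].
- **(F3)** $P$ has a base of size at most $2\log|P|/\log m+O(1)$, and a base of size at most $\max\{\sqrt m,25\}$ [12].
- **(F4)** Either $P$ has a base of size less than $9\log m$, or $\mathrm{Alt}(q)^\ell\le P\le\mathrm{Sym}(q)\wr\mathrm{Sym}(\ell)$, acting on $\ell$-tuples of $k$-subsets of $[q]$ [15].
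- **(F5)** By the O'Nan–Scott theorem [9, Chapter 4], $P$ is affine, or diagonal, or contained in $\mathrm{Sym}(q)\wr\mathrm{Sym}(\ell)$ acting on $[q]^\ell$ with $\ell\ge2$, or almost simple. An almost simple $P$ has a base of absolutely bounded size, unless its socle is an alternating group acting on subsets or on partitions into equal parts, or a classical group in a subspace action [16]. Subspace actions are listed in [12, Section 3].
- **(F6)** If $P$ is not 2-transitive, then for any $u\ne v$ there are at least $(\sqrt m-1)/2$ points $w$ such that $u$ and $v$ lie in different orbits of $P_w$ [1]. If $P$ is 2-transitive and $m$ is large, every nonidentity element moves at least $m/4$ points (Bochert; see [9, Section 5.4]).

**Lemma 2.1 (random bases).** *Let $P$ be as above, with $m$ sufficiently large. Select each point independently with probability $p\ge m^{-1/4}$. The selected points form a base with probability at least $3/4$.*

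*Proof.* If $P$ is not 2-transitive, (F6) bounds the failure probability by $m^2e^{-p(\sqrt m-1)/2}$. Otherwise, (F3) and (F6) bound it by $|P|e^{-pm/4}\le m^{\sqrt m}e^{-m^{3/4}/4}$. Both bounds tend to zero. □

### 2.3 Giant Actions

The next lemma is standard; compare [2].

**Lemma 2.2 (linking lemma).** *Let a finite group $H$ be a giant on $\Delta$, where $|\Delta|\ge7$.*

*(a) If the intersection of some normal subgroups of $H$ acts trivially on $\Delta$, then so does one of them.*

*(b) Suppose that $H$ acts on $\Delta'$ with a kernel that acts trivially on $\Delta$. Then $|\Delta'|\ge|\Delta|$. If $H$ is a giant on $\Delta'$, there is a unique $H$-equivariant bijection $\Delta'\to\Delta$.*

*(c) Suppose that $H$ is a permutation group whose domain is partitioned into invariant sets $\Delta,\Delta_1,\dots,\Delta_k$, and that $\mathrm{Alt}(\Delta)\not\le H$. Then some $H_{(\Delta_i)}$ acts trivially on $\Delta$.*

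*Proof.* A normal subgroup is either trivial or a giant on $\Delta$. If two are giants, then so is their commutator, which lies in their intersection. This proves (a).

In (b), $H^\Delta$ is a quotient of $H^{\Delta'}$, and comparing orders gives $|\Delta'|\ge|\Delta|$. Proper quotients of a giant of degree at least 7 have order at most two. So if $H$ is a giant on $\Delta'$, the quotient map is an isomorphism. In degree at least 7, it is induced by a unique bijection.

In (c), the intersection of the groups $H_{(\Delta_i)}$ is not a giant on $\Delta$. It is therefore trivial there, and (a) applies. □

**Lemma 2.3 (factoring lemma).** *Let $J$ be a giant on $\Delta$, where $|\Delta|\ge7$. Let $J$ also act on a finite set $Y$, with a kernel that acts trivially on $\Delta$. Then there are disjoint nonempty sets $X_1,\dots,X_k\subseteq Y$ and a subgroup $J'\le J$ such that:*

*(a) $J'$ is a giant on $\Delta$, and it contains $J_z$ for every $z\in\bigcup_iX_i$;*

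*(b) $J'$ permutes $X_1,\dots,X_k$ primitively, with a kernel that acts trivially on $\Delta$.*

*Proof.* Call a nonempty $X\subseteq Y$ admissible if its images under $J$ are pairwise equal or disjoint, $J_X$ is a giant on $\Delta$, and $J_{(X)}$ is trivial on $\Delta$. The set $Y$ is admissible. Take a minimal admissible $X$ and put $J'=J_X$. Then $|X|\ge2$, and $J'$ contains $J_z$ for all $z\in X$.

Let $X_1,\dots,X_k$ be any $J'$-invariant partition of $X$ with $k\ge2$, and let $Z$ be the kernel of the action on the parts. We claim that $Z$ is trivial on $\Delta$. Otherwise it is a giant there, and by Lemma 2.2(a) some $Z_{(X_i)}$ is trivial on $\Delta$. The images of this $X_i$ are pairwise equal or disjoint, and $Z\le J_{X_i}\le J'$. The groups $Z$ and $J_{(X_i)}$ are normal in $J_{X_i}$, and their intersection is $Z_{(X_i)}$. By Lemma 2.2(a) again, $J_{(X_i)}$ is trivial on $\Delta$. Thus $X_i$ is admissible, contradicting minimality.

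The partition of $X$ into orbits has kernel $J'$, so the claim forces $J'$ to be transitive on $X$. An invariant partition with the fewest parts, subject to $k\ge2$, now satisfies (b). □

## 3 Sparse Projection by Sorting

We first remove the signs within each class.

**Lemma 3.1.** *For each class $K$ there are signs $\varepsilon_i$, $i\in K$, such that $G$ contains every map that evenly permutes the vectors $\varepsilon_ie_i$, $i\in K$, and fixes the other unit vectors.*

*Proof.* We may assume $|K|\ge7$. A *lift* of a 3-cycle $(i\,j\,k)$ in $K$ is an element of $G$ of order 3 that lies above it and fixes all other unit vectors. If $g\in G$ lies above the cycle, then $g^4$ is a lift.

Two distinct lifts of one cycle differ by a change of two signs. If such a pair exists, conjugation shows that $G$ contains all changes of two signs in $K$. It then contains the unsigned 3-cycles, and we take $\varepsilon_i=1$.

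Otherwise lifts are unique. Let the lift of $(i\,j\,k)$ send $e_i$ to $\sigma e_j$. Conjugating by lifts of cycles that avoid $i$ and $j$ shows that $\sigma=\sigma_{ij}$ does not depend on $k$. Taking inverses gives $\sigma_{ij}=\sigma_{ji}$, and the order condition gives $\sigma_{ij}\sigma_{jk}\sigma_{ki}=1$. Hence $\sigma_{ij}=\varepsilon_i\varepsilon_j$ for suitable signs, and the lifts generate the required maps. □

---

**Algorithm 1: Projection onto a sparse $G$-invariant set**

**Input:** $x\in\mathbb R^n$. **Output:** a solution of (P).

1. Order the indices $j$ of each class $K_1,\dots,K_c$ by nonincreasing $\varepsilon_jx_j$.
2. For all $p,q\in\mathbb Z_+^c$ with $p_i+q_i\le n_i$ and $\sum_i(p_i+q_i)=s$:

   (a) let $T$ consist of the first $p_i$ and the last $q_i$ indices of each $K_i$;

   (b) project $x$ onto $\{y\in B:I_1(y)\subseteq T\}$, if this set is nonempty.
3. Return the computed point nearest to $x$.

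---

The classes and signs can be found from generators of $G$ in polynomial time, by testing signed 3-cycles for membership [22]. The following proof applies the argument of [3, Theorem 4.1] to each class.

**Theorem 3.1.** *For every $s\le n$, Algorithm 1 solves (P) with at most $N(G,s)^2$ queries.*

*Proof.* Both $p$ and $q$ are counted by $N(G,s)$, which gives the bound. After changing signs of coordinates we may assume that every $\varepsilon_j=1$. Let $y$ be optimal, with super support $T$, and put $s_i=|T\cap K_i|$.

If $n_i-s_i\le1$, then $T\cap K_i$ already has the form in step 2(a). Otherwise $y$ has two zeros in $K_i$, so every rearrangement of its entries there is realized by an even permutation. Sort these entries in the same order as $x$. This preserves feasibility and $\|y\|$, and does not decrease $\langle x,y\rangle$. The zeros are now consecutive, so $s_i$ indices of the required form cover the nonzero entries. Repeat this in every class. □

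## 4 Exposed Supports

### 4.1 Hiding an Orbit

Let $\Gamma$ be a group of signed permutations, and let $B_0$ be a $\Gamma$-invariant polytope. For its vertices $v$, choose affine functions $\ell_v$ such that

$$\ell_v(v)=0,\qquad \ell_v(v')\ge1\ \text{ for vertices } v'\ne v,\qquad \ell_{gv}(gy)=\ell_v(y)\ \text{ for } g\in\Gamma. \tag{4.1}$$

Such functions exist: average an exposing function over the stabilizer of $v$, scale it, and transport it along the orbit. For an invariant set $\mathcal K$ of vertices, define

$$B^{\mathcal K}=\{y\in B_0:\ \ell_v(y)\ge1/3\text{ for every vertex }v\notin\mathcal K\}.$$

This polytope is $\Gamma$-invariant. It contains $\mathcal K$ and no other vertex of $B_0$.

**Lemma 4.1 (hiding lemma).** *Let $O_1,\dots,O_m$ be distinct orbits of vertices, and let $j$ be uniform in $[m]$. An algorithm that makes at most $q$ queries to $B^{O_j}$ identifies $j$ with probability at most $(q+1)/m$.*

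*Proof.* Let $D_v=\{y\in B_0:\ell_v(y)\le1/3\}$. Any expression of $y\in D_v$ as a convex combination of vertices gives $v$ weight at least $2/3$. Hence the caps $D_v$ are pairwise disjoint.

Consider a query $(\psi,M)$ to $B^{\mathcal K}$. If $B_0\cap M$ is empty, or if the minimizer $z$ of $\psi$ over it lies in no cap, the answer does not depend on $\mathcal K$. Suppose that $z\in D_v$. If $v\in\mathcal K$, the answer is $z$. If $v\notin\mathcal K$, minimize $\psi$ over $B_0\cap M\cap\{\ell_v\ge1/3\}$. Either this set is empty, or by convexity its minimizer satisfies $\ell_v=1/3$. That minimizer lies in no other cap, so it is the answer. Thus each answer depends only on whether one particular vertex belongs to $\mathcal K$.

Fix the random choices and run the algorithm with $\mathcal K=\emptyset$, for at most $q$ queries. For all but $q$ values of $j$, the run on $B^{O_j}$ is identical. Its output is correct for at most one of those values. □

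### 4.2 From Exposed Supports to Lower Bounds

**Definition 4.1 (exposed sets).** *Let $H$ be a permutation group. A set $T$ is **$x$-exposed** for $H$ if there is a witness $y\ge0$ with $I_1(y)=T$ and*

$$\langle x,y\rangle>\langle x,hy\rangle\quad\text{for all }h\in H\setminus H_{(T)}.$$

*Let $V(H,s)$ be the maximum over $x$ of the number of $x$-exposed sets of size $s$.*

**Theorem 4.1.** *We have $Q(G,s)\ge V(\bar G,s)/2-1$. For every $L>0$, the same bound holds for finding an $L$-stationary point of a given function of the form $\frac12\|\cdot-x\|^2$.*

*Proof.* Take $x$ attaining $V=V(\bar G,s)$, with witnesses $y^1,\dots,y^V$. Adding a constant to all entries of $x$ preserves the witnesses, so assume $x>0$. Scale the witnesses so that $\langle x,y^j\rangle=1$.

Let $\Gamma\supseteq G$ consist of all signed permutations above $\bar G$. Put $O_j=\Gamma y^j$ and $B_0=\operatorname{conv}\bigcup_jO_j$. Every point of $O_j$ other than $y^j$ has inner product less than 1 with $x$. So the face of $B_0$ maximizing $\langle x,\cdot\rangle$ is $\operatorname{conv}\{y^1,\dots,y^V\}$.

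The witnesses are nonnegative and have distinct supports of size $s$. They are therefore vertices of this face, and they are its only $s$-sparse points. Hence the orbits $O_j$ are distinct, and $y^j$ is the unique maximizer of $\langle x,\cdot\rangle$ over $C_s\cap B^{O_j}$.

Let $y$ be $L$-stationary for $\frac12\|\cdot-\lambda x\|^2$ over this set. Comparison with the feasible point $y^j$ gives

$$\lambda\,(1-\langle x,y\rangle)\le\langle y,y^j-y\rangle+\frac L2\|y^j-y\|^2 .$$

The right side is bounded on $B_0$. By compactness, for large $\lambda$ the point $y$ is closer to $y^j$ than to any other witness. It therefore identifies $j$, and Lemma 4.1 applies. The case $L=1$ is problem (P) for the vector $\lambda x$. □

**Lemma 4.2.** *(a) Unions of $x$-exposed sets are $x$-exposed. A set exposed for $H$ is exposed for every subgroup.*

*(b) If $m$ sets of size $t$ are disjoint from $A$ and $x$-exposed for $H_{(A)}$, then $V(H,|A|+t)\ge m$.*

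*(c) If $x$ has distinct entries, every $H$-orbit of sets contains an $x$-exposed set.*

*Proof.* For (a), add the witnesses; the statement about subgroups is immediate.

For (b), redefine $x$ on $A$ to have distinct entries larger than all others. Let $w\ge0$ have support $A$, with distinct entries ordered like those of $x$. By the rearrangement inequality, $\langle x,w\rangle>\langle x,hw\rangle$ for $h\notin H_{(A)}$. If $y$ is a witness for one of the given sets $T$, then $y+\mu w$ is a witness for $A\cup T$ under $H$ when $\mu$ is large.

For (c), fix $T$. Elements of $H$ that differ on $T$ give different linear functions $y\mapsto\langle x,hy\rangle$ on $\mathbb R^T$. Choose $y>0$ on $T$ at which these functions take distinct values. If $h$ gives the largest value, then $hy$ is a witness for $hT$. □

**Example 4.1.** Let $H$ permute the rows of an $m\times2$ array. It has only $O(s^2)$ orbits on supports of size $s$. Let the rows of $x$ be distinct positive unit vectors. Each row is then exposed, by the Cauchy–Schwarz inequality. Hence $V(H,s)\ge\binom m{s/2}$ for even $s$.

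## 5 Lower Bounds I: Few Classes

In Sections 5 and 6, $H$ is a permutation group on $[n]$ with $c$ classes. Define

$$\omega(H,s)=\max_{|A|\le s}\ \#\{\text{orbits of }H_{(A)}\text{ on the }s\text{-sets containing }A\}.$$

By Lemma 4.2(b,c),

$$V(H,s)\ge\omega(H,s). \tag{5.1}$$

Let $o(A)$ be the number of orbits of $H_{(A)}$ on $[n]\setminus A$.

**Lemma 5.1 (splitting lemma).** *Start with $A=\emptyset$. As long as possible, add at most five points to $A$ so that $o(A)$ increases. At termination, $o(A)\ge c/11$. In particular, for every integer $0\le r\le c/11$ there is an $A$ with $|A|\le5r$ and $o(A)\ge r$.*

*Proof.* At termination, let $\Delta$ be an orbit of $H_{(A)}$ with at least 7 points. The action on $\Delta$ is 6-transitive, since otherwise fixing at most five points would split the rest of $\Delta$. By (F1) it is a giant.

Suppose that $\mathrm{Alt}(\Delta)\not\le H_{(A)}$. Since all orbits with at least 7 points carry giant actions, Lemma 2.2(b,c) gives an equivariant bijection from $\Delta$ to another orbit. Fixing one point of $\Delta$ would split that orbit, which is impossible.

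Thus every orbit has at most six points or lies in a class. Since $|A|\le5\,o(A)$, we get $c\le|A|+6\,o(A)\le11\,o(A)$. For the last assertion, stop as soon as $o(A)\ge r$. □

**Theorem 5.1.** *For every $\kappa_0$ there is a $\kappa$ such that, if $1\le s\le n/2$ and $c\le\kappa_0s$, then $N(H,s)\le(n\,\omega(H,s))^\kappa$.*

*Proof.* Write $N=N(H,s)$ and $\omega=\omega(H,s)$. Let $|A|\le s$, and partition $[n]\setminus A$ into $H_{(A)}$-invariant sets of sizes $m_i$. The sizes of the intersections with these sets are orbit invariants. So the coefficient of $z^{s-|A|}$ in $\prod_i(1+z+\dots+z^{m_i})$ is at most $\omega$. The coefficients are symmetric and unimodal [23], and $s-|A|\le(n-|A|)/2$. Therefore

$$\#\Big\{k:\ 0\le k_i\le m_i,\ \sum_ik_i\le s-|A|\Big\}\le n\omega. \tag{5.2}$$

Apply Lemma 5.1 with $r=\min\{\lfloor c/11\rfloor,\lfloor s/6\rfloor\}$. Then $s-|A|\ge r$, and (5.2) gives $2^r\le n\omega$. Since $c\le\max\{11,6\kappa_0\}(r+1)$, it follows that $2^c\le(n\omega)^{O(1)}$.

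If $s<2c$, then $N\le\binom{s+c}c\le2^{3c}$, and we are done. If $s\ge2c$, let $A$ contain one point of each class. The sets $K_i\setminus A$ are $H_{(A)}$-invariant, so (5.2) holds with $m_i=n_i-1$. Every vector counted by $N$ is the sum of a zero-one vector and two vectors counted in (5.2). Hence $N\le2^c(n\omega)^2$. □

## 6 Lower Bounds II: Many Classes

When $c$ is much larger than $s$, we look for many small exposed sets and take their unions.

### 6.1 Petals

Let $\pi(H)$ be the maximum, over $x$, of the number of pairwise disjoint $x$-exposed sets of size one or two. We call such sets *petals*. Put

$$\varphi(H,t)=\max\{\pi(H_{(A)}):|A|\le t\}.$$

Fixed points are petals. By Lemma 4.2, $\pi(H)\ge1$, and passing to a subgroup cannot decrease $\pi$.

**Lemma 6.1 (matching lemma).** *(a) If $\Omega_i$ are disjoint invariant sets, then $\pi(H)\ge\sum_i\pi(H^{\Omega_i})$.*

*(b) If an $H$-invariant graph has an induced matching with $m$ edges, then $\pi(H)\ge m$. In particular, this holds if $H$ permutes $m$ disjoint sets, each with at least two points.*

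*(c) If $u\ne v$ and $|Hv|\ge R\,|H_uv|$, then $\pi(H)\ge R/8$.*

*Proof.* For (a), choose $x$ separately on each $\Omega_i$.

For (b), choose distinct $\theta_j\in(0,\pi/4)$. Give the ends of the $j$th matching edge the $x$-values $\cos\theta_j$ and $\sin\theta_j$, and set $x=0$ elsewhere. The restriction of $x$ to a matching edge has norm 1. Its restriction to any other edge has smaller norm, because the matching is induced. Let $y$ be the restriction to one matching edge. Then $\langle x,hy\rangle\le1$, and equality requires $x$ to agree with $hy$ on its support. The nonzero entries of $x$ are distinct, so $h$ must fix both ends. For the second assertion, use the disjoint union of the cliques on the given sets.

For (c), take the graph with edges $h\{u,v\}$, and let $a=|H_uv|$. We choose an induced matching greedily. If $Hu\ne Hv$, the graph is bipartite, with degree $a$ on $Hu$ and some degree $b$ on $Hv$. It has $b|Hv|$ edges, and each choice excludes at most $2ab$. If $Hu=Hv$, it is regular on this orbit, of degree $d\le2a$. It has $d|Hv|/2$ edges, and each choice excludes at most $2d^2$. In both cases we obtain at least $|Hv|/(8a)$ edges. □

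### 6.2 Petals of Primitive Groups

**Lemma 6.2 (small orbit lemma).** *There is an absolute constant $r$ with the following property. If $P$ is primitive, is not a giant, and has sufficiently large degree $m$, then there are $A$ and $v\notin A$ with $|A|\le r$ and $|P_{(A)}v|\le m^{3/4}$.*

*Proof.* The claim is immediate if $P$ has a base of bounded size. By (F3), this is so whenever $|P|$ is at most a fixed power of $m$. We go through the remaining cases of (F5).

*Affine groups.* Take $A=\{0,a,b\}$ and $v=a+b$, where $a$, $b$ and $a+b$ are nonzero.

*Product actions.* Fix one point of $[q]^\ell$. Its Hamming neighbors form an invariant set of size $\ell(q-1)\le\sqrt m\log m$.

*Diagonal groups.* The points are the cosets of the diagonal in $S^k$, where $S$ is nonabelian simple. The stabilizer of the trivial coset acts through $\mathrm{Aut}(S)\times\mathrm{Sym}(k)$. For $k\ge3$, it preserves the set of cosets of tuples with exactly one nonidentity entry. There are at most $k|S|\le\sqrt m\log m$ of these. For $k=2$, identify the points with $S$. The stabilizer of 1 acts by automorphisms and antiautomorphisms, so take $A=\{1,a\}$ and $v=a^{-1}$, with $a$ of order greater than two.

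*Actions on $k$-subsets of $[q]$.* Here $2\le k\le q/2$. Take distinct $a,a'\in X$ and distinct $b,b'\notin X$. Fixing $X$, $X-a+b$ and $X-a'+b'$ fixes $X-a-a'+b+b'$.

*Actions on partitions of $[q]$ into $a\ge2$ parts of size $b\ge2$.* Here $m\ge(a!)^{b-1}\ge2^{q/4}$. Fix one partition. The other partitions obtained from it by a transposition form an invariant set of size at most $q^2$.

*Subspace actions.* Classical groups of bounded dimension satisfy $|P|\le m^{O(1)}$, so we may assume that the dimension is large. A subgroup $P_0$ of index at most two then acts by semilinear maps on a family of $m$ subspaces of $\mathbb F_q^d$, each of dimension $k\le d/2$. To obtain this form:

- regard a symplectic action on quadratic forms as an action on hyperplanes of the orthogonal module;
- pass to the dual space when the subspaces have more than half the dimension;
- encode a pair $X,X'\le W$ of complementary dimensions, with $\dim X<\dim X'$, as $X\oplus\mathrm{Ann}(X')\le W\oplus W^*$.

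The formulas for the degrees of subspace actions [7, Chapter 4] give $m\ge q^{kd/8}$ in large dimension. Indeed, single subspaces of a given type number at least a constant times $q^{k(d-3k/2-1/2)}$, and pairs number at least $q^{\dim X\cdot\dim X'}$. Also $|P|\le q^{2d^2}$. If $k\ge d/300$, then $|P|\le m^{4800}$, and we are done.

Suppose that $k<d/300$. Represent each subspace by an ordered basis, viewed as an element of $\mathbb F_q^{kd}$. For large $m$ we have $\binom m9>m^8\ge q^{kd}$, so two different sets of nine bases have the same sum. Hence some member $v$ of the family lies in the sum $U$ of at most 17 other members. Let $A$ consist of those members. The group $(P_0)_{(A)}$ preserves $U$, which has at most

$$|U|^k\le q^{17k^2}\le m^{136k/d}\le\sqrt m$$

subspaces of dimension $k$. Thus $|P_{(A)}v|\le2\sqrt m$. □

**Lemma 6.3.** *There are absolute constants $\kappa_1$ and $0<\gamma<1$ such that, for every primitive $P$ of degree $m$ that is not a giant and every real $t\in[1,m]$,*

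$$\varphi(P,\kappa_1t)\ge\frac t{\kappa_1}\Big(\frac mt\Big)^\gamma .$$

*Proof.* Bounded values of $m$ are covered by enlarging $\kappa_1$. Put $\beta=1/(4r)$ and $\gamma=\beta/4$. Fix the points given by Lemma 6.2 one at a time. The orbit of $v$ shrinks from size $m$ to at most $m^{3/4}$, so some step shrinks it by a factor of at least $m^\beta$. Lemma 6.1(c) gives $\varphi(P,r)\ge m^\beta/8$. This settles the case $t\le m^{\beta/2}$.

Let $t>m^{\beta/2}$. If $P$ has a base of size at most $5t$, then $\varphi(P,5t)=m$. Otherwise $P$ is one of the wreath type groups in (F4). View its points as sets containing $k$ atoms from each of $\ell$ disjoint copies of $[q]$. Here $k\le q/2$, $k\ell\ge2$ and $\ell\le\log m$.

Fixing points $X$ and $X-a+b$ fixes the atoms $a$ and $b$. So $P$ has a base of size at most $q\ell+1$, which implies $q\ell>4t$. Hence $h=\lfloor t/\log m\rfloor\le q/4$.

Choose distinct $a,a'\in X$. Choose disjoint sets $U,U'$ of $h$ atoms outside $X$, in the copies containing $a$ and $a'$ respectively. Fix $X$ and the $2h$ points $X-a+u$ and $X-a'+u'$, for $u\in U$ and $u'\in U'$. This fixes all $h^2$ points $X-a-a'+u+u'$. For large $m$, we have $h^2\ge tm^{\beta/4}$. □

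### 6.3 Petals of Arbitrary Groups

**Theorem 6.1 (petal theorem).** *There are absolute constants $\kappa_2\ge1$, $\rho_0$ and $\eta>0$ such that, if $t\ge1$ and $\rho=c/t\ge\rho_0$, then*

$$\varphi(H,\kappa_2t)\ge t\rho^\eta.$$

*Proof.* Put $\sigma=\rho^{1/2}$ and $p=\rho^{-1/8}$. We take $\eta=\min\{1/8,\gamma/4\}$ and $\rho_0$ sufficiently large. We may assume that $\pi(H)<t/p$.

**Step 1: blocks.** Partition each nontrivial orbit into blocks of imprimitivity of the smallest possible size greater than one, allowing the whole orbit. Treat each fixed point as a block. Then $H_\Delta$ is primitive on each nonsingleton block $\Delta$. By Lemma 6.1(a,b), there are fewer than $t/p$ blocks.

Call a block *bad* if $|\Delta|\ge\sigma$ and $\mathrm{Alt}(\Delta)\not\le H$. Blocks of size less than $\sigma$ cover at most $t\sigma/p\le c/4$ points. The other blocks that are not bad meet at most $t/p\le c/4$ classes. So the bad blocks cover at least $c/2$ points.

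Let $Z$ be the kernel of the action of $H$ on the blocks. If $H_\Delta$ is a giant on a bad block $\Delta$, then $Z$ is trivial or a giant there. We divide the bad blocks into four types.

- **I.** $H_\Delta$ is not a giant on $\Delta$.
- **II.** $H_\Delta$ is a giant on $\Delta$, and $Z$ is trivial on $\Delta$.
- **III.** $Z$ is a giant on $\Delta$, and there is a $Z$-equivariant bijection from $\Delta$ to another block.
- **IV.** $Z$ is a giant on $\Delta$, and there is no such bijection.

**Step 2: type IV covers no more points than type I.** Let $\Delta$ have type IV. By Lemma 2.2(c), there is another block $\Delta'$ such that $Z_{(\Delta')}$ is trivial on $\Delta$. Then $|\Delta'|\ge\sigma$, and $Z$ is nontrivial on $\Delta'$. If $H_{\Delta'}$ were a giant on $\Delta'$, then $Z$ would be too, and Lemma 2.2(b) would give $\Delta$ type III. Thus $\Delta'$ has type I. Assign $\Delta$ to it.

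Let $\Delta_1,\dots,\Delta_j$ be assigned to the same $\Delta'$. The group induced by $Z$ on their union is a quotient of $Z^{\Delta'}$. By Lemma 2.2(b,c) it contains every $\mathrm{Alt}(\Delta_i)$. Since $\sigma\ge10$, (F2) gives

$$\prod_i4^{|\Delta_i|}\le\prod_i\frac{|\Delta_i|!}2\le|Z^{\Delta'}|\le4^{|\Delta'|}.$$

Hence $\sum_i|\Delta_i|\le|\Delta'|$, as claimed. Consequently, either type I covers at least $c/8$ points, or types II and III together cover at least $c/4$.

**Step 3: type I covers at least $c/8$ points.** Since $c/8\ge t\sigma$, we can choose blocks of type I and numbers $t_\Delta\in[1,|\Delta|/\sigma]$ with $t\le\sum t_\Delta\le2t$. In each chosen block fix one point, which makes the block invariant. Also fix the at most $\kappa_1t_\Delta$ points supplied by Lemma 6.3. In total we fix at most $2(\kappa_1+1)t$ points. By Lemma 6.1(a), their stabilizer has at least $t\sigma^\gamma/\kappa_1\ge t\rho^\eta$ petals.

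**Step 4: types II and III cover at least $c/4$ points.** Call two points in blocks of type III equivalent if a $Z$-equivariant bijection between their blocks matches them. Call the equivalence classes *rows*. Each row has at least two points. By the uniqueness in Lemma 2.2(b), it meets each block at most once. Since $Z$ is normal, $H$ permutes the rows. By Lemma 6.1(b) there are fewer than $t/p$ of them.

Select every block and every row independently with probability $p$. Let $A$ contain one point from each selected set. Then $H_{(A)}$ stabilizes every selected set. The expected number of selected sets is at most $2t$. By Markov's inequality, conditional on the selection of one or two prescribed sets,

$$|A|\le6t\quad\text{with probability at least }1/2. \tag{6.1}$$

We claim that every point $v$ of a block $\Delta$ of type II or III satisfies

$$\Pr\big(H_{(A)}\text{ fixes }v\text{ and }|A|\le6t\big)\ge p^2/4. \tag{6.2}$$

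In type III, $v$ is fixed whenever its block and its row are selected, so (6.2) follows from (6.1).

In type II, apply Lemma 2.3 to $J=H_\Delta$ acting on the set of all other blocks. The kernel of this action is $Z$, which is trivial on $\Delta$. We obtain $J'$ and $X_1,\dots,X_k$. By Lemma 2.2(b), $k\ge\sigma$, so $p\ge k^{-1/4}$. Designate one block in each $X_i$, and say that $X_i$ is *hit* if that block is selected. If $\Delta$ is selected and $X_i$ is hit, then $H_{(A)}$ lies in $J'$ and stabilizes $X_i$.

If $J'$ is a giant on $\{X_1,\dots,X_k\}$, Lemma 2.2(b) matches $v$ equivariantly with some $X_i$. Selecting $\Delta$ and hitting this $X_i$ fixes $v$, and (6.2) follows as before.

Otherwise, condition on the selection of $\Delta$. By Lemma 2.1, the hit sets form a base for the action of $J'$ with probability at least $3/4$. In that event $H_{(A)}$ is trivial on $\Delta$, by Lemma 2.3(b). Together with (6.1), this gives probability at least $p/4$ in (6.2). The claim is proved.

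Summing (6.2) over $v$ shows that for some $A$ with $|A|\le6t$, the group $H_{(A)}$ has at least $p^2c/16=t\rho^{3/4}/16\ge t\rho^\eta$ fixed points. □

## 7 The Classification

### 7.1 The Main Theorem

**Theorem 7.1 (classification theorem).** *There is an absolute constant $\delta>0$ such that, for every group $G$ of signed permutations of $\mathbb R^n$ and every $1\le s\le n/2$,*

$$\frac{N(G,s)^\delta}{2n}-1\le Q(G,s)\le N(G,s)^2 .$$

*For every $L>0$, the lower bound also holds for finding an $L$-stationary point of a given function $\frac12\|\cdot-x\|^2$.*

*Proof.* Put $H=\bar G$, $N=N(G,s)$ and $V=V(H,s)$. By Theorems 3.1 and 4.1, it suffices to prove $N\le(nV)^{O(1)}$ with an absolute exponent.

If $s<\max\{2\kappa_2,4\}$, this follows from $N\le(n+1)^s$. Let $\kappa_0\ge\max\{\rho_0,6\}$ be a sufficiently large absolute constant. If $c\le\kappa_0s$, use Theorem 5.1 and (5.1).

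In the remaining case, apply Theorem 6.1 with $t=s/(2\kappa_2)$. We obtain a set $A$ with $|A|\le s/2$ such that $H_{(A)}$ has at least $t(c/s)^\eta$ petals. At least half have the same size $e\in\{1,2\}$, and we keep those.

Put $j=\lfloor s/4\rfloor\ge s/8$. Enlarge $A$ to size $s-ej$, and discard the at most $s$ petals that meet it. If $\kappa_0$ is large enough, there remain $m\ge s(c/s)^{\eta/2}$ petals. Applying Lemma 4.2(a,b) to unions of $j$ of them gives

$$V\ge\binom mj\ge(c/s)^{\eta s/16}.$$

On the other hand, $N\le\binom{s+c}s\le(6c/s)^s\le(c/s)^{2s}$. Hence $N\le V^{32/\eta}$. □

In particular, along any sequence of pairs $(G,s)$ with $s\le n/2$, problem (P) can be solved with polynomially many queries if and only if $N(G,s)$ is polynomially bounded in $n$. Algorithm 1 then achieves this.

### 7.2 Examples

Table 1 evaluates the bound for several groups, with $n$ large. The last five rows include groups that are highly transitive or have few orbits of supports. For all five, $N(G,s)=\sum_{j\le s}\binom nj$, exactly as for the trivial group.

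| symmetry | number of classes | order of $\log N(G,s)$ |
|---|---|---|
| all permutations, with or without signs | $1$ | $\log(s+1)$ |
| permutations within $c\le s$ equal sectors of size at least 7 | $c$ | $c\log(1+s/c)$ |
| cyclic shifts | $n$ | $s\log(n/s)$ |
| row permutations of an $(n/2)\times2$ array | $n$ | $s\log(n/s)$ |
| row and column permutations of a square matrix | $n$ | $s\log(n/s)$ |
| vertex relabelings of an edge-weighted graph | $n$ | $s\log(n/s)$ |
| the 3-transitive group $\mathrm{AGL}(d,2)$, $n=2^d$ | $n$ | $s\log(n/s)$ |

Table 1: The complexity of sparse projection under various symmetries.

**Remark 7.1.** The lower bound concerns the class of all sets with a given symmetry. A particular set in the class may be easy for other reasons. The constant $\delta$ given by the proof is small, and we have not optimized it.

## 8 Approximate Projections and Explicit Sets

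### 8.1 Approximate Projections

An *$\alpha$-approximate projection* is a point $y\in C_s\cap B$ with $\|y-x\|\le\alpha\operatorname{dist}(x,C_s\cap B)$. For unsigned groups, its cost is governed by $\omega$.

**Theorem 8.1.** *Let $G=H$ be a permutation group, and let $\omega=\omega(H,s)$.*

*(a) A $(1+2\sqrt{s+1})$-approximate projection can be found with $(s+1)\omega$ queries.*

*(b) For every finite $\alpha\ge1$, finding an $\alpha$-approximate projection with probability at least $1/2$ requires at least $\omega/2-1$ queries.*

*Proof.* (a) Order the indices by nonincreasing $|x_i|$, and let $A_j$ consist of the first $j$. For $j=0,\dots,s$, take one representative from each $H_{(A_j)}$-orbit of $s$-sets containing $A_j$. Project $x$ onto $B$ over each of these supports and return the best point.

Let $y^*$ be optimal, with super support $T$ and distance $d=\|y^*-x\|$. Let $j$ be maximal with $A_j\subseteq T$. Let $x'$ agree with $x$ on $A_j$ and vanish elsewhere. The part of $x$ outside $T$ has norm at most $d$. If $j<s$, the next index in the order lies outside $T$, so $|x_i|\le d$ on $T\setminus A_j$. Therefore $\|x-x'\|\le d\sqrt{s+1}$.

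Some $h\in H_{(A_j)}$ maps $T$ to a representative. Since $hx'=x'$, we have $\|hy^*-x\|\le d+2\|x-x'\|$.

(b) Let $A$ attain $\omega$; we may assume $|A|<s$. Let $w$ have the entries $1,\dots,|A|$ on $A$ and vanish elsewhere. For $0<\theta\le1/2$, consider the vectors $w+\theta\mathbf 1_S$, where $S$ is disjoint from $A$ and $|S|=s-|A|$. They lie in exactly $\omega$ orbits $O_j$ of $H$. Let $B_0$ be the convex hull of all their coordinate permutations.

For a vertex $v=u+\theta\mathbf 1_S$, where $u$ is a permutation of $w$, put

$$\ell_v(y)=\frac1\theta\sum_{i\notin I_1(v)}y_i+2\big(\|w\|^2-\langle u,y\rangle\big).$$

Both terms are nonnegative on $B_0$. Let $v'=u'+\theta\mathbf 1_{S'}$ be another vertex. If its support differs from that of $v$, the first term is at least 1. Otherwise $u'\ne u$, and

$$\langle u,v'\rangle=(1-\theta)\langle u,u'\rangle+\theta\langle u,u'+\mathbf 1_{S'}\rangle\le\|w\|^2-(1-\theta).$$

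Thus (4.1) holds.

Take $x=w$ and $B=B^{O_j}$. An $\alpha$-approximate projection $y$ satisfies $\|y-w\|\le\alpha\theta\sqrt s$. For small $\theta$, it has a super support $A\cup S$, and $\ell_v(y)<1/3$ for $v=w+\theta\mathbf 1_S$. Hence $v\in O_j$, so $y$ identifies $j$. Apply Lemma 4.1. □

By Theorem 5.1, if $s\le n/2$ and $c=O(s)$, then approximation within any factor is polynomially as hard as exact projection. For very small $s$ the two problems can differ. Under vertex relabelings, $s$ edges involve at most $2s$ vertices, so $\omega\le(2s)^{2s}$ independently of $n$.

### 8.2 Explicitly Given Sets

We now let $s$ be part of the input and describe $B$ by a polynomial-time separation algorithm. Put $N(G)=N(G,n)=\prod_i(n_i+1)$.

**Theorem 8.2.** *Given generators of $G$ and a Boolean circuit $\Phi$ with $b\le\frac1{12}\log N(G)$ inputs, one can construct in polynomial time at most $n$ instances of (P) whose solutions decide whether $\Phi$ is satisfiable. In each instance $x$ is integral, and $B$ is a $G$-invariant rational polytope with a polynomial-time separation algorithm.*

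*Proof.* Let $H=\bar G$. We first compute a set $A$ and a partition of $[n]\setminus A$ into $H_{(A)}$-invariant sets $\Omega_i$ with $\prod_i(|\Omega_i|+1)\ge2^b$. The procedure of Lemma 5.1 gives a product of at least $2^{c/11}$. Fixing one point in each class gives at least $N(G)/2^c$. One of these is at least $N(G)^{1/12}$, and both constructions take polynomial time [22].

For $S\subseteq[n]\setminus A$, read the numbers $|S\cap\Omega_i|$ as the digits of a mixed radix integer. Call $S$ *good* if the last $b$ binary digits of that integer satisfy $\Phi$. Then $\Phi$ is satisfiable if and only if a good set exists. We test $S=\emptyset$ directly, and build one instance for each possible size $j\ge1$.

Let $s=|A|+j$. Let $w$ have the entries $2,\dots,|A|+1$ on $A$ and vanish elsewhere. For $|S|=j$, put $w_S=w+\mathbf 1_S$ and $R=\|w_S\|$. Let $B_0$ be the convex hull of all signed permutations of $w_S$. The functions $\ell_v(y)=3(R^2-\langle v,y\rangle)$ satisfy (4.1). Let $\mathcal K$ consist of the vertices $v$ with $|v|=hw_S$ for some $h\in H$ and some good $S$. Take $B=B^{\mathcal K}$.

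Separation over $B_0$ is done by sorting. If $y\in B_0$ and $\ell_v(y)<1/3$, then $\|y-v\|^2<2/9$, so $v$ is the coordinatewise rounding of $y$. Thus at most one further inequality needs checking. To decide whether $v\in\mathcal K$, look for $h\in H$ that takes the points of $A$ to the positions of the corresponding entries of $|v|$. This takes polynomial time [22]. If such an $h$ exists, write $h^{-1}|v|=w_S$ and test whether $S$ is good. The outcome does not depend on $h$, since the sets $\Omega_i$ are $H_{(A)}$-invariant.

Put $x^0=w+\mathbf 1_{[n]\setminus A}$ and $x=30nR^4x^0$. The vertices of $B_0$ maximizing $\langle x^0,\cdot\rangle$ are exactly the $w_S$. Every other vertex falls short by at least 1.

Suppose that a good set of size $j$ exists, and let $y$ solve (P). Comparison with the corresponding vertex shows that $\langle x^0,y\rangle$ is within $\theta=1/(60nR^2)$ of the maximum. So $y$ is within $2\theta R$ of a convex combination $w+u$ of the vectors $w_S$. Here $0\le u_i\le1$ and $\sum_iu_i=j$.

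In particular, $y$ has a super support $A\cup S$. The entries of $u$ outside $S$ sum to at most $2\theta nR$, so $\|u-\mathbf 1_S\|_1\le4\theta nR$. Therefore

$$\|y-w_S\|\le6\theta nR,\qquad \ell_{w_S}(y)\le18\theta nR^2<1/3 .$$

It follows that $w_S\in\mathcal K$. So $S$ is good, and it is found by rounding $y$. □

**Corollary 8.1.** *Let $G_n$ be groups of signed permutations of $\mathbb R^n$, with generators computable in time polynomial in $n$.*

*(a) If $N(G_n)$ is polynomially bounded, then (P) reduces in polynomial time to convex projections, for every $s$.*

*(b) If $\log N(G_n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then (P) is NP-hard under Turing reductions.*

*(c) If $\log N(G_n)/\log n\to\infty$, then (P) has no polynomial-time algorithm unless the exponential time hypothesis fails.*

*Proof.* Part (a) is Theorem 3.1. Given a 3-CNF formula with $b$ variables, apply Theorem 8.2 with the least $n$ such that $\log N(G_n)\ge12b$. This $n$ is $b^{O(1)}$ in case (b) and $2^{o(b)}$ in case (c). □
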